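# Near-Optimal Quantum Lower Bound for Distribution-Free Junta Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that quantum queries give no polynomial speedup in $k$ for distribution-free testing of $k$-juntas. The quantum query complexity is $\tilde\Theta(k/\sqrt\epsilon)$, even with coherent access to the unknown distribution. Under the uniform distribution $\tilde O(\sqrt{k/\epsilon})$ quantum queries suffice [ABRdW16], so the two settings are separated quadratically in $k$. For constant $\epsilon$, the known near-linear classical testers are therefore nearly optimal even among quantum algorithms. A near-linear number of queries is still needed if the tester receives $2^{0.49k}$ labeled samples for free, although $2^{0.51k}$ labeled samples suffice, in polynomial dimension, to test with no queries at all.

## 1 Introduction

A property tester [BLR93, RS96] inspects a few values of a function and decides whether it has a given property or is far from having it. A basic example is the property of being a $k$-junta, that is, of depending on at most $k$ of the $n$ variables. Under the uniform distribution, [FKR+04] gave a tester whose cost is independent of $n$. [Bla09] reduced the cost to $O(k\log k+k/\epsilon)$, and [Sağ18] proved an $\Omega(k\log k)$ lower bound.

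In the distribution-free setting, distance is measured under an unknown distribution $\mathcal D$ from which the tester can sample. [LCS+19] showed that $\tilde O(k^2)/\epsilon$ queries suffice, and [Bsh19] improved this to $\tilde O(k/\epsilon)$ with two-sided error. Zhang [Zha19b] proposed a one-sided tester with the same bound. He also raised the question of whether adaptive junta testing is significantly harder in this setting than under the uniform distribution. Classically, for constant $\epsilon$, the bounds above say that it is not.

For quantum testers the question has been open. Under the uniform distribution, the $O(k/\epsilon)$ tester of [AS07] was improved to $O(\sqrt{k/\epsilon}\log k)$ by [ABRdW16]. The lower bound was raised to $\tilde\Omega(\sqrt k)$ by [BKT20] and to $\Omega(\sqrt k)$ by [KMSS26]. In the distribution-free setting, Belovs [Bel19] gave a quantum tester of complexity $O(k/\epsilon)$, and the best query lower bound we know in the literature is the one inherited from the uniform case. Near-linear quantum lower bounds are known for junta *channels* [BGY26], but that access model has no inverse queries and does not cover Boolean oracles.

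We close the gap between $\sqrt k$ and $k$ at its upper end.

### 1.1 Our Main Results

A *quantum sampler* for $\mathcal D$ is a unitary that prepares $\sum_x\sqrt{\mathcal D(x)}\,|x\rangle$. The tester may apply it and its inverse. As in the classical model, the query complexity counts accesses to both $f$ and $\mathcal D$.

**Theorem 1.** Let $k$ be sufficiently large, $2^{-k^{1/3}}\le\epsilon\le1/16$, $1\le t\le2^{k/5}$ and $n\ge(kt)^3$. Every quantum distribution-free $\epsilon$-tester for $k$-juntas that calls the sampler at most $t$ times makes
$$\Omega\left(\frac{k}{\sqrt\epsilon\,\log(k/\epsilon)}+\frac{k}{\sqrt{\log(k/\epsilon)}}\right)$$
queries to $f$. In particular, for $n\ge\mathrm{poly}(k/\epsilon)$ the quantum query complexity is $\tilde\Theta(k/\sqrt\epsilon)$.

The matching upper bound is Belovs's tester combined with amplitude amplification. It is proved in the appendix for completeness.

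Theorem 1 follows from a finer result about classical samples. A *$(k,k',\epsilon)$-tester* has to accept $k$-juntas, but only has to reject functions that are $\epsilon$-far from every $k'$-junta.

**Theorem 2.** Fix $\delta\in(0,1/2)$. Let $k$ be sufficiently large, $k'\ge k$, $n\ge102k'$ and $2^{-k^{1/3}}\le\epsilon\le1/8$. Suppose that a $(k,k',\epsilon)$-tester with success probability $3/5$ uses $r\le2^{(1/2-\delta)k}$ classical samples and $q$ quantum queries, where $1\le q\le2^{k^{1/3}}$. Put $L=\log_2(kq/\epsilon)$. Then, with constants depending only on $\delta$:

- (a) $q=\Omega\big(k/(L\sqrt\epsilon)\big)$.
- (b) $q=\Omega\big(k/\sqrt L\big)$, even if the samples are labeled for free.
- (c) $r=\Omega\big(k/(L\epsilon)\big)$, even if the samples are labeled for free.

Parts (a) and (c) are simultaneously tight up to the factor $L$, since $O(k/\epsilon)$ samples and $O(k/\sqrt\epsilon)$ queries suffice.

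The exponent $1/2$ in the bound on $r$ cannot be increased in part (b). By [BHK25], $O\big(\frac1\epsilon\big(\sqrt{2^k\log\binom nk}+\log\binom nk\big)\big)$ labeled samples suffice with no queries. Thus, for constant $\epsilon$ and $102k\le n\le\mathrm{poly}(k)$, the number of quantum queries drops from nearly $k$ to zero as the number of labeled samples passes $2^{(1/2\pm o(1))k}$.

Table 1: Bounds for adaptive junta testing

| Distribution | Tester | Reference | Query complexity |
|---|---|---|---|
| Uniform | classical | [Bla09] | $O(k\log k+k/\epsilon)$ |
| Uniform | classical | [Sağ18] | $\Omega(k\log k)$ |
| Arbitrary | classical | [Bsh19, Zha19b] | $\tilde O(k/\epsilon)$ |
| Uniform | quantum | [ABRdW16] | $O(\sqrt{k/\epsilon}\log k)$ |
| Uniform | quantum | [KMSS26] | $\Omega(\sqrt k)$ |
| Arbitrary | quantum, classical samples | [Bel19] | $O(k/\epsilon)$ |
| Arbitrary | quantum, classical samples | This work | $\tilde\Omega(k/\epsilon)$ |
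| Arbitrary | quantum, quantum sampler | This work | $\tilde\Theta(k/\sqrt\epsilon)$ |

### 1.2 Technical Overview

The testers of [LCS+19, Bsh19, Zha19b] share one step. They construct a large set of coordinates that avoids the relevant variables found so far, flip this set in a sample, and check whether $f$ changes. The quantum tester of [ABRdW16] never constructs such a set, and it gains its speedup by only counting relevant blocks. We show that the step cannot be skipped in the distribution-free setting, and that it cannot be accelerated.

An input consists of an address $a$ and a data string $z$. Each address has a secret conjunction of logarithmic width, and all these conjunctions use variables from one hidden set $T$ of size $\Theta(k)$. The yes-function evaluates the addressed conjunction on $z$.

In a no-instance, the negative samples also satisfy their conjunctions, but the function is set to zero on a large Hamming ball around each of them. The addresses are long enough that no address is sampled twice, so nothing reveals the conjunction of a negative sample. To expose it, the tester must leave the ball without changing most of $T$. It therefore needs a large set that almost avoids $T$.

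To rule this out, we regard the tester's state as a function of the positions of the elements of $T$. These positions are independent, so the Efron–Stein decomposition applies to them although $\mathcal D$ is not a product distribution. A query raises the degree of the state only slightly, and a state of low degree almost never yields a large set avoiding $T$. A separate reduction replaces a quantum sampler by classical samples.

## 2 Preliminaries

Write $\Delta(x,y)$ for the set of coordinates where $x$ and $y$ differ. A function $f:\{0,1\}^n\to\{0,1\}$ is *$\epsilon$-far* from $g$ under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon$.

A quantum query is the unitary $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$. An algorithm alternates oracle calls with arbitrary unitaries and measures at the end. We may assume that it draws all its classical samples at the start. Samples are unlabeled unless stated otherwise.

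**Definition 1** (Quantum sampler). A quantum sampler for $\mathcal D$ is a unitary $U$ with $U|0^n\rangle=|\mathcal D\rangle:=\sum_x\sqrt{\mathcal D(x)}|x\rangle$. A call applies $U$ or $U^\dagger$, possibly controlled.

**Definition 2** (Quantum distribution-free tester). A $(k,k',\epsilon)$-tester satisfies the following for every $f$, every $\mathcal D$ and, if it uses one, every sampler for $\mathcal D$.

- If $f$ is a $k$-junta, it accepts with probability at least $2/3$.
- If $f$ is $\epsilon$-far from every $k'$-junta under $\mathcal D$, it rejects with probability at least $2/3$.

An $\epsilon$-tester for $k$-juntas is the case $k'=k$.

**Lemma 1** (Hybrid argument [BBBV97]). Run a $q$-query algorithm with oracle $f_0$. Let $p_i$ be the probability that measuring the query register just before query $i$ gives a point where $f\ne f_0$. Then the acceptance probabilities with oracles $f$ and $f_0$ differ by at most $2\sum_{i\le q}\sqrt{p_i}$.

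Let $\tau=(\tau_1,\dots,\tau_m)$ have independent coordinates. A vector- or operator-valued function of $\tau$ has *degree at most $h$* if it is a sum of functions that each depend on at most $h$ coordinates. The degree of a product is at most the sum of the degrees.

For vector-valued $\psi$, put $\|\psi\|^2=\mathbb E_\tau\|\psi(\tau)\|^2$. The Efron–Stein decomposition (see [O'D14, Chapter 8]) writes $\psi=\sum_{I\subseteq[m]}\psi_I$, where
$$\psi_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,\psi$$
and $\mathbb E_i$ averages over $\tau_i$. The components are orthogonal, $\psi_I$ depends only on $\tau_I$, and $\psi_I=0$ when $|I|$ exceeds the degree.

## 3 Hard instances for distribution-free junta testing

### 3.1 Problem Statement

We construct two distributions over pairs $(f,\mathcal D)$ that a tester violating Theorem 2 cannot distinguish. Throughout, $o(1)$ refers to $k\to\infty$. Set
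$$m=\lfloor\delta k\rfloor,\qquad \ell=k-m,\qquad s=\lceil20L\rceil,\qquad p=8\epsilon,\qquad M=4^{k'}.$$
Then $\log_2k\le L\le3k^{1/3}$ and $(7/8)^s\le2^{-3L}$.

Let $d$ be the least multiple of $m$ with $d\ge100k'$. An input is a pair $(a,z)\in\{0,1\}^\ell\times\{0,1\}^d$, and $\ell+d\le102k'$. Any further coordinates are ignored by $f$ and fixed to zero by $\mathcal D$, which does not change the distance to $k'$-juntas.

### 3.2 Overview of previous approaches

Address functions appear in the uniform-distribution lower bounds of [AS07, ABRdW16]. There the no-functions use too many data variables, which a quantum algorithm detects by counting.

[LCS+19] modify a junta inside Hamming balls around the support of $\mathcal D$ to defeat non-adaptive testers. Their background is a uniformly random junta, whose variables Fourier sampling reveals quickly.

For conjunctions, [GS09, CX16] arrange the violations in groups, so that the tester samples each group at most once.

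Our construction borrows all three devices. Its background is a sparse function, each value of which depends on few of the hidden variables.

### 3.3 The Construction

Split $[d]$ into $m$ blocks of equal size. Choose $\tau_i$ uniformly from block $i$, independently, and let $T=\{\tau_1,\dots,\tau_m\}$. For every address $a$ choose, independently,

- a flag $u_a\in\{0,1\}$ with $\Pr[u_a=1]=p$,
- a uniform tuple $S_a\in[m]^s$,
- a uniform string $c_a\in\{0,1\}^d$.

Let $K_a$ be the subcube of strings that agree with $c_a$ at $\tau_i$ for every entry $i$ of $S_a$. Its density lies between $2^{-s}$ and $1/2$.

**Yes-instances.** Let $f(a,z)=1$ if and only if $u_a=1$ and $z\in K_a$. This is a $k$-junta. To sample from $\mathcal D$, choose a uniform address $a$ and a uniform *type* $\beta\in\{0,1\}$. Then choose $z$ uniformly from $K_a$ if $\beta=1$, and uniformly from its complement if $\beta=0$.

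**No-instances.** For each $a$, choose independent uniform points $w_{a,1},\dots,w_{a,M}\in K_a$ and independent uniform types $\beta_{a,1},\dots,\beta_{a,M}$. A sample is $(a,w_{a,i})$ for uniform $a$ and $i$. Let $f(a,z)=1$ if and only if
$$u_a=1,\qquad z\in K_a,\qquad |\Delta(z,w_{a,i})|>d/4\ \text{ for all } i \text{ with }\beta_{a,i}=0.$$

For any fixed $z$ and uniform $w\in K_a$, Hoeffding's inequality gives
$$\Pr[|\Delta(z,w)|\le d/4]\le2^se^{-d/8}\le2^{-17k'}.\tag{1}$$

**Lemma 2.** With probability $1-o(1)$, a no-instance satisfies $f(a,w_{a,i})=u_a\beta_{a,i}$ for all $a,i$, and $f$ is $\epsilon$-far from every $k'$-junta under $\mathcal D$.

*Proof.* There are at most $2^\ell M^2\le2^{5k'}$ pairs of points with a common address. By (1), all these pairs are at distance more than $d/4$ with probability $1-o(1)$. This gives the first claim.

Since $p2^\ell\to\infty$, with probability $1-o(1)$ at least a $p/2$ fraction of the addresses have $u_a=1$. Fix such flags and all the points, leaving the types random. A fixed function disagrees with the types on less than a quarter of the points at flagged addresses with probability at most $e^{-M/8}$. There are at most $2^{102k'}2^{2^{k'}}$ functions that are $k'$-juntas. By a union bound, with probability $1-o(1)$ all of them are at distance at least $p/8=\epsilon$ from $f$. ∎

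## 4 Avoiding the relevant variables is hard

### 4.1 The reference run

Draw a yes- or no-instance, and then $r$ samples $(a_j,z_j)$ with types $\beta_j$. The sampled addresses are independent of the instance, and some address repeats with probability at most $r^22^{-\ell}\le2^{-\delta k}$. From now on we condition on there being no repetition.

Let $A=\{a_j:\beta_j=1\}$, and define
$$V=(a_j,z_j,\beta_j)_{j\le r},\qquad H=\big(V,\ \tau,\ (u_a,S_a)_{a\in A}\big).$$

**Lemma 3.** In both experiments $V$ has the same law and is independent of $(\tau,(u_a,S_a)_a)$. Given $V$, $\tau$ and all $(u_a,S_a)$, the following hold.

1. If $a$ is not sampled, $K_a$ is uniform among its translates.
2. If $\beta_j=1$, or if the instance is a no-instance, $K_{a_j}$ is the translate containing $z_j$.
3. In a yes-instance with $\beta_j=0$, $K_{a_j}$ is uniform among the translates not containing $z_j$.
4. In a no-instance, each unsampled point $w_{a,i}$ is uniform in $K_a$.

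*Proof.* In both experiments the types are independent fair bits, independent also of $\tau$ and all $(u_a,S_a)$. Fix all of these, together with the sampled addresses. Different addresses are then independent, and the law at each address is invariant under translations of $\{0,1\}^d$. Hence the $z_j$ are independent and uniform. The four conditional laws follow from the construction and Bayes' rule. ∎

Define the *reference function* $f_0$ as follows. Set $f_0(a,z)=1$ if and only if $a=a_j\in A$ for some $j$, $u_a=1$, and $z$ agrees with $z_j$ at $\tau_i$ for every entry $i$ of $S_a$.

The *reference run* gives the tester the samples and the oracle $f_0$. If labels are free, it supplies the labels $f_0(a_j,z_j)=u_{a_j}\beta_j$. This run depends only on $H$, whose law is the same in both experiments. Let $Q_i$ be the outcome of stopping the reference run before query $i$ and measuring the query register.

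**Definition 3** (Evasive point). A point $(a,z)$ is *evasive* if $a=a_j$ for some $j$ and the set $\Delta=\Delta(z,z_j)$ satisfies $|\Delta|>d/4$ and $|\Delta\cap T|<m/8$.

Put $\gamma=10^{-4}$. The rest of this section proves the following lemma.

**Lemma 4.** Suppose that one of these conditions holds:

- (a) the samples are unlabeled and $q\le\gamma m/(100s\sqrt p)$;
- (b) $q\le\gamma m/(4\sqrt s)$;
- (c) $r\le m/(800ps)$.

Then there is an event $\mathcal E$, determined by $H$, such that $\Pr[\mathcal E]\ge0.99$ and, for every $i\le q$,
$$\Pr[\mathcal E\text{ and }Q_i\text{ is evasive}]\le2^{-3L}.$$

### 4.2 States of low degree

Fix $V$. By Lemma 3 the $\tau_i$ remain independent and uniform in their blocks. For every point $(a,z)$, every $I\subseteq[m]$ with $|I|\le m/16$, and every value of $\tau_I$,
$$\Pr[(a,z)\text{ is evasive}\mid\tau_I]\le e^{-m/128}.\tag{2}$$
Indeed, if $|\Delta|>d/4$, the independent indicators $1[\tau_i\in\Delta]$ with $i\notin I$ have total mean more than $3m/16$. Hoeffding's inequality bounds the probability that their sum is below $m/8$.

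Let $\Pi=\Pi(\tau)$ project the query register onto the evasive points.

**Lemma 5.** If $\psi$ has degree at most $\gamma m$, then $\|\Pi\psi\|\le e^{-m/512}\|\psi\|$.

*Proof.* The component $\psi_I$ depends only on $\tau_I$. Splitting it according to the value of the query register and applying (2) gives $\|\Pi\psi_I\|^2\le e^{-m/128}\|\psi_I\|^2$. There are at most $(e/\gamma)^{\gamma m}\le e^{m/256}$ nonzero components. The triangle inequality, Cauchy–Schwarz and orthogonality give
$$\|\Pi\psi\|\le e^{-m/256}\sum_I\|\psi_I\|\le e^{-m/256}e^{m/512}\|\psi\|.\qquad∎$$

### 4.3 Bounding the degree of the tester's state

*Proof of Lemma 4.* In cases (a) and (b), let $\mathcal E$ be the whole probability space. We will write the state before any given query as $\psi'+\psi''$, where $\psi'$ has degree at most $\gamma m$ and $\|\psi''\|\le2^{-\Omega(k^{2/3})}$. By Lemma 5, the probability of an evasive point is then at most
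$$\big(2e^{-m/512}+\|\psi''\|\big)^2\le2^{-3L}.$$

**Case (a).** We combine the polynomial method [BBC+01] with a purified oracle in the style of [Zha19a, HM23]. Fix $V$. For each $a\in A$ add a register with basis $\{\perp\}\cup[d]^s$, in the state
$$\sqrt{1-p}\,|{\perp}\rangle+\sqrt p\,|\nu\rangle,\qquad |\nu\rangle=\Big(\frac1{\sqrt m}\sum_{i=1}^m|\tau_i\rangle\Big)^{\otimes s}.$$
The vector $|\nu\rangle$ has unit length because the $\tau_i$ are distinct, and it has degree at most $s$.

Define a unitary $O$ as follows. On query $(a_j,z)$ with $a_j\in A$, it flips the answer bit if register $a_j$ holds a tuple of coordinates on all of which $z$ agrees with $z_j$. In all other cases it does nothing. The added registers are used only as controls, so running the tester with $O$ reproduces the reference run averaged over $(u_a,S_a)_{a\in A}$. Note that $O$ does not depend on $\tau$.

Consider the rotation
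$$G=1+(\sqrt{1-p}-1)\big(|{\perp}\rangle\langle{\perp}|+|\nu\rangle\langle\nu|\big)+\sqrt p\,\big(|\nu\rangle\langle{\perp}|-|{\perp}\rangle\langle\nu|\big).$$
It sends $|{\perp}\rangle$ to the initial state of a register. It has degree at most $2s$, and $\|G-1\|\le2\sqrt p$.

Change basis by $G^\dagger$ on every added register. This affects neither the tester's unitaries nor measurements of the query register. The initial state becomes independent of $\tau$. The query is block diagonal in the address, and in the block of $a$ it acts on no added register other than $a$. It therefore becomes $O+E$, where $E$ has degree at most $4s$ and $\|E(\tau)\|\le4\sqrt p$ for every $\tau$.

Expand the state according to the number $j$ of factors $E$. The terms with a given $j$ have degree at most $4sj$, and for $j\ge1$ their total norm is at most
$$\binom qj(4\sqrt p)^j\le\big(4eq\sqrt p/j\big)^j.$$
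Let $J=\gamma m/(4s)=\Omega(k^{2/3})$, and let $\psi'$ collect the terms with $j\le J$. Condition (a) gives $4eq\sqrt p\le J/2$. Hence $\|\psi''\|\le\sum_{j>J}2^{-j}\le2^{1-J}$.

**Case (b).** We use an exponential potential, as in the multiplicative adversary method [Špa08]. Fix $V$ and $(u_a,S_a)_{a\in A}$. This fixes the labels, so the initial state is independent of $\tau$. Put $\theta=1/\sqrt s$, and let
$$W=\prod_{i=1}^m W_i,\qquad W_i=e^{\theta(1-\mathbb E_i)}.$$
The operator $W$ multiplies $\psi_I$ by $e^{\theta|I|}$ and commutes with the tester's unitaries.

We first check that $\|W_iPW_i^{-1}\|\le\cosh\theta$ for every orthogonal projection $P$. Up to a scalar, $W_i$ equals $R=e^{\theta Z/2}$, where $Z=1-2\mathbb E_i$ is a reflection. Thus $R^{\pm2}=\cosh\theta\pm Z\sinh\theta$. The squared norm of $RPR^{-1}$ is the spectral radius of
$$(PR^2P)(PR^{-2}P)=\cosh^2\theta\cdot P-\sinh^2\theta\cdot(PZP)^2,$$
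which is at most $\cosh^2\theta$.

In the Hadamard basis of the answer bit, a query is diagonal. Each diagonal entry is $1$ or $1-2\prod_iP_i$. Here the product runs over at most $s$ distinct indices, and $P_i$ multiplies by a $\{0,1\}$-valued function of $\tau_i$. So the query, conjugated by $W$, has norm at most
$$1+2\cosh^s\theta\le1+2\sqrt e<e^2.$$
It follows that $\|W\psi\|\le e^{2q}$. Let $\psi''$ be the part of $\psi$ of degree above $\gamma m$. Then
$$\|\psi''\|\le e^{2q-\theta\gamma m}\le e^{-\gamma m/(2\sqrt s)}\le2^{-\Omega(k^{2/3})}.$$

**Case (c).** Let $\mathcal E$ be the event that at most $m/(16s)$ addresses in $A$ have $u_a=1$. Their expected number is $rp/2$, so Markov's inequality gives $\Pr[\mathcal E]\ge0.99$. Fix $V$ and $(u_a,S_a)_{a\in A}$ satisfying $\mathcal E$. The reference run then depends only on a fixed set of at most $m/16$ coordinates of $\tau$. Inequality (2) completes the proof. ∎

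## 5 Analysis of the Lower Bound

### 5.1 Testers with classical samples

*Proof of Theorem 2.* It suffices to show that a tester satisfying any condition of Lemma 4 fails. We compare each experiment with the reference run.

Given $H$, the outcome $Q_i=(a,z)$ is independent of the rest of the instance. We bound the conditional probability that $f(a,z)\ne f_0(a,z)$, using Lemma 3 in each case.

*Case 1: $a$ is not sampled.* A disagreement requires $z\in K_a$. This has probability $\mathbb E[2^{-|S_a|}]$, where $|S_a|$ counts distinct entries. Since $s\le3m/4$, each successive entry is new with probability at least $1/4$. The expectation is therefore at most $(7/8)^s$.

*Case 2: $a=a_j$ and $\beta_j=1$.* In a yes-instance there is no disagreement. In a no-instance, $z$ must lie within distance $d/4$ of an unsampled point at address $a$. By (1), this has probability at most $M2^{-17k'}\le2^{-3L}$.

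*Case 3: $a=a_j$ and $\beta_j=0$, in a yes-instance.* A disagreement requires $z\in K_a$. For each $S_a$, the law of $K_a$ is that of Case 1 conditioned on an event of probability at least $1/2$. So the probability is at most $2(7/8)^s$.

*Case 4: $a=a_j$ and $\beta_j=0$, in a no-instance.* Let $\Delta=\Delta(z,z_j)$. A disagreement requires both $|\Delta|>d/4$ and $z\in K_a$. The tuple $S_a$ is independent of $H$, and $z_j\in K_a$, so
$$\Pr[z\in K_a]=\big(1-|\Delta\cap T|/m\big)^s.$$
Unless $(a,z)$ is evasive, a disagreement thus has probability at most $(7/8)^s$.

Together with Lemma 4, these cases give, in both experiments,
$$\Pr[\mathcal E\text{ and }f(Q_i)\ne f_0(Q_i)]\le3\cdot2^{-3L}.$$
If labels are free, the true labels equal the reference labels in every yes-instance. By Lemma 2 they also do so in a no-instance with probability $1-o(1)$.

Apply Lemma 1 to each outcome in $\mathcal E$ for which the labels agree, and average using Jensen's inequality. The acceptance probability in either experiment differs from that of the reference run by at most
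$$0.01+2q\sqrt{3\cdot2^{-3L}}+o(1)=0.01+o(1),$$
because $q\le2^L$ and $2^L\ge k$.

The two acceptance probabilities therefore differ by at most $0.02+o(1)$. By Lemma 2, a tester with success probability $3/5$ makes them differ by at least $1/5-o(1)$. So none of the conditions of Lemma 4 can hold, which proves (a), (b) and (c). ∎

### 5.2 Testers with a quantum sampler

The next reduction uses two known ideas. Reflections about a state can be simulated from copies of the state [JLS18], and random padding makes quantum samples behave like classical ones, as in [Bel19].

**Lemma 6.** Let $k$ be sufficiently large, $\epsilon\ge2^{-k}$, $t\ge1$ and $n\ge(kt)^3$. Suppose an $\epsilon$-tester for $k$-juntas on $n$ variables makes $q$ queries and $t$ sampler calls. Then there is a $2\epsilon$-tester on $102k$ variables, with success probability $3/5$, that uses $q$ queries and $r=(200t)^2$ unlabeled classical samples.

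*Proof.* Let $(f,\mu)$ be an instance on $102k$ variables, and put $n'=n-102k$. Extend $f$ to a function $F$ on $n$ variables that ignores the last $n'$. Let $\mu'$ be the product of $\mu$ with the uniform distribution on $\{0,1\}^{n'}$. Set
$$N=\left\lceil k\big(r^2+(2^k+k\ln n)/\epsilon\big)\right\rceil,\qquad\Lambda=(N+1)^{2r}\,r!.$$
We have $\log(\Lambda N^2)=O(t^2(k+\log t+\log\log n))=o(n')$, and so
$$\Lambda N^22^{-n'/2}=o(1).\tag{3}$$

For the analysis, draw $w_1,\dots,w_N$ independently from $\mu'$, and let $\mathcal D$ be uniform on this list. Let $\mathcal G$ be the event that the points are distinct and nonzero. It fails with probability at most $N^22^{-n'}$.

*Step 1: the answer is preserved.* If $f$ is a $k$-junta, so is $F$. Suppose $f$ is $2\epsilon$-far from every $k$-junta under $\mu$. Fixing the last $n'$ coordinates shows that the same holds for $F$ under $\mu'$. By the Chernoff bound, $F$ is $\epsilon$-far from every $k$-junta under $\mathcal D$, except with probability $n^k2^{2^k}e^{-\epsilon N/4}=o(1)$.

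*Step 2: copies replace the sampler.* On $\mathcal G$, put $|\phi\rangle=(|0^n\rangle-|\mathcal D\rangle)/\sqrt2$. Then $U=1-2|\phi\rangle\langle\phi|$ is a sampler for $\mathcal D$, and it is its own inverse.

Add $r$ registers in the state $|\phi\rangle^{\otimes r}$. Replace each call to $U$ by $1-2P_{\rm sym}$, where $P_{\rm sym}$ projects the target and the added registers onto their symmetric subspace. This projection fixes $|\phi\rangle^{\otimes(r+1)}$. For $v\perp\phi$, it maps $|v\rangle|\phi\rangle^{\otimes r}$ to a vector of norm $\|v\|/\sqrt{r+1}$. Replacing the calls one at a time, starting from the last, changes the final state by at most $2t/\sqrt{r+1}\le0.01$ in norm.

The resulting algorithm depends on $w_1,\dots,w_N$ only through $|\phi\rangle^{\otimes r}$. It remains to prepare the mixed state
$$\rho=\mathbb E\big[\,|\phi\rangle\langle\phi|^{\otimes r}\mid\mathcal G\,\big]$$
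to within $o(1)$ in trace norm.

*Step 3: classical samples replace the copies.* For $J\subseteq[N]$ with $|J|\le r$, consider all ways of placing the points $w_j$, $j\in J$, in distinct registers, with $0^n$ in the others. Let $|w_J\rangle$ be the sum of these basis vectors divided by the square root of their number. Its norm is always at most $\sqrt{r!}$.

On $\mathcal G$ the vectors $|w_J\rangle$ are orthonormal, and
$$|\phi\rangle^{\otimes r}=\sum_J\alpha_J|w_J\rangle+|\xi\rangle.$$
The coefficients $\alpha_J\in[-1,1]$ do not depend on the points. The vector $|\xi\rangle$ collects the terms with a repeated index, so $\|\xi\|^2=1-\sum_J\alpha_J^2\le r^2/N=o(1)$. By (3), $\rho$ is within $o(1)$ of the unconditioned average
$$\sum_{J,J'}\alpha_J\alpha_{J'}\,\mathbb E\,|w_J\rangle\langle w_{J'}|.$$

Suppose $J\ne J'$, and by symmetry take $j\in J\setminus J'$. Every point has $\mu'$-probability at most $2^{-n'}$, so $\|\mathbb E|w_j\rangle\|\le2^{-n'/2}$. Averaging first over $w_j$ shows that this term has trace norm at most $r!\,2^{-n'/2}$. All such terms together contribute at most $\Lambda2^{-n'/2}=o(1)$.

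The remaining diagonal sum can be prepared to within $o(1)$ as follows. Choose $J$ with probability proportional to $\alpha_J^2$. Draw $|J|\le r$ samples from $\mu$ and append uniform bits to each. If the results are distinct and nonzero, prepare $|w_J\rangle$, and otherwise prepare any state.

The success probability is at least $2/3-0.01-o(1)\ge3/5$. ∎

*Proof of Theorem 1.* We may assume $1\le q\le k/\sqrt\epsilon$. Then $q\le2^{k^{1/3}}$ and $\log(kq/\epsilon)=O(\log(k/\epsilon))$. Lemma 6 gives a $2\epsilon$-tester with $(200t)^2\le2^{0.45k}$ classical samples. Parts (a) and (b) of Theorem 2, with $\delta=1/20$, give the stated bound.

For the last sentence of the theorem, take $t=\lceil k/\sqrt\epsilon\rceil$. A tester either makes more than $t$ sampler calls or obeys the bound just proved. The upper bound is Lemma 7. ∎

## 6 Conclusions

For quantum testers, junta testing under an unknown distribution is quadratically harder in $k$ than under the uniform distribution. Up to logarithmic factors, the only quantum gain is the square root in the dependence on $\epsilon$.

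Two questions are not settled here. For constant $\epsilon$, a factor $\sqrt{\log k}$ remains between the upper and lower bounds. Our proof also uses the fact that no address is sampled twice, so it does not apply to a tester that is given a complete description of $\mathcal D$.

## References

[ABRdW16] A. Ambainis, A. Belovs, O. Regev, and R. de Wolf. Efficient quantum algorithms for (gapped) group testing and junta testing. In *SODA*, 2016.

[AS07] A. Atıcı and R. A. Servedio. Quantum algorithms for learning and testing juntas. *Quantum Information Processing*, 6(5), 2007.

[BBBV97] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[Bel19] A. Belovs. Quantum algorithm for distribution-free junta testing. arXiv:1903.08462, 2019.

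[BGY26] J. Bao, M. Gao, and P. Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

[BHK25] L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

[Bla09] E. Blais. Testing juntas nearly optimally. In *STOC*, 2009.

[BKT20] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Theory of Computing*, 16, 2020.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3), 1993.

[Bsh19] N. H. Bshouty. Almost optimal distribution-free junta testing. arXiv:1901.00717, 2019.

[CX16] X. Chen and J. Xie. Tight bounds for the distribution-free testing of monotone conjunctions. In *SODA*, 2016.

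[FKR+04] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4), 2004.

[GS09] D. Glasner and R. A. Servedio. Distribution-free testing lower bound for basic Boolean functions. *Theory of Computing*, 5, 2009.

[HM23] Y. Hamoudi and F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. *ACM Transactions on Computation Theory*, 15, 2023.

[JLS18] Z. Ji, Y.-K. Liu, and F. Song. Pseudorandom quantum states. In *CRYPTO*, 2018.

[KMSS26] C. Kayal, F. Magniez, S. Sen, and D. Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

[LCS+19] Z. Liu, X. Chen, R. A. Servedio, Y. Sheng, and J. Xie. Distribution-free junta testing. *ACM Transactions on Algorithms*, 15(1), 2019.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RS96] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2), 1996.

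[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *FOCS*, 2018.

[Špa08] R. Špalek. The multiplicative quantum adversary. In *CCC*, 2008.

[Zha19a] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.

[Zha19b] X. Zhang. Near-optimal algorithm for distribution-free junta testing. arXiv:1911.10833. Another version is titled "Near-linear regimes for one-sided distribution-free junta testing".

## Appendix

### A.1 The matching tester

The following is the tester of [Bel19], with its search step amplified in the standard way. We claim no novelty for it.

**Lemma 7.** There is a one-sided quantum distribution-free $\epsilon$-tester for $k$-juntas that makes $O(k/\sqrt\epsilon)$ queries. It uses either $O(k/\sqrt\epsilon)$ sampler calls or $O(k/\epsilon)$ classical samples.

*Proof.* Maintain a set $I$ of relevant variables and a list $\mathcal B$ of pairs $(x,y)$ with $f(x)\ne f(y)$, both initially empty. The sets $\Delta(x,y)$ are kept disjoint from each other and from $I$. Reject as soon as $|I|+|\mathcal B|>k$, which never happens for a $k$-junta. Accept after $12(k+1)$ rounds of the following form.

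1. If $\mathcal B$ is empty, search for a sample $x$ with $f(x)\ne f(x_I0_{\bar I})$. If one is found and verified, add this pair to $\mathcal B$.
2. Otherwise take $(x,y)\in\mathcal B$, and Fourier sample the restriction of $(-1)^f$ to the subcube spanned by $x$ and $y$.
   - If the outcome is nonempty, it consists of relevant variables. Add them to $I$ and delete the pair.
   - If it is empty, query a uniform point $z$ of the subcube and its antipode $z'$ in the subcube. If $f(z)=f(z')$, one endpoint, say $x$, has the other value. Replace the pair by $(x,z)$ and $(x,z')$.

Suppose $f$ is $\epsilon$-far from every $k$-junta. In step 1, the function $x\mapsto f(x_I0_{\bar I})$ is a $k$-junta, so a sample is suitable with probability at least $\epsilon$. Amplitude amplification [BHMT02] finds one with probability at least $1/2$ using $O(1/\sqrt\epsilon)$ queries. It can be applied either to the sampler or to a list of $O(1/\epsilon)$ fresh samples.

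In step 2, let $b$ be the absolute value of the mean of $(-1)^f$ on the subcube. The Fourier sample is empty with probability $b^2$, and $f(z)=f(z')$ with probability at least $b$. So the step fails with probability at most $b^2(1-b)\le1/2$.

Each round therefore increases $2|I|+|\mathcal B|$ with probability at least $1/2$, and never decreases it. The tester has rejected by the time this quantity exceeds $2k$, which takes at most $4k+2$ rounds in expectation. Markov's inequality completes the proof. ∎

### A.2 Inequalities

Let $X$ be a sum of at most $h$ independent $\{0,1\}$-valued random variables. We used Hoeffding's inequality and the Chernoff bound in the forms
$$\Pr[X\le\mathbb EX-\lambda]\le e^{-2\lambda^2/h}\quad(\lambda\ge0),\qquad\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}.$$
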